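# Which Regularizers Admit Fast Rates in Exp-concave Empirical Minimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Li and Zhang proved a fast rate for stochastic composite optimization with $\beta$-exp-concave losses and any convex regularizer $R$. We determine how far convexity of $R$ can be relaxed. The fast rate holds on all convex domains **if and only if $e^{\beta R}$ is convex**, and we give the exact criterion on each fixed domain. When the criterion fails, **every estimator** has excess risk $\Omega(n^{-1/2})$ for some smooth loss with two outcomes. We also quantify the failure. In fixed dimension we find the minimax rate of every regularizer with oscillation at most $1/\beta$. For every nonconvex separable penalty of strength $\lambda$, including $\ell_0$, SCAD and MCP, the rate at constant confidence is $\Theta(d\sqrt{\lambda/(\beta n)})$ when $1/n\lesssim\beta\lambda\le 1/d$.

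## 1 Introduction

Exp-concave losses arise in least squares, logistic regression and portfolio selection. They allow logarithmic regret [6] and excess risk of order $d/n$ [5, 7] without strong convexity. Yang, Li and Zhang [17] extended this theory to the **stochastic composite optimization** problem

$$\min_{w\in\mathcal W}\ P(w)=F(w)+R(w),\qquad F(w)=\mathrm E_z f(w,z),\tag{1}$$

where $\mathcal W\subset\mathbb R^d$ is compact and convex and $R$ is known. Given i.i.d. examples $z_1,\dots,z_n$, an **empirical minimizer** is

$$\widehat w\in\arg\min_{w\in\mathcal W}\ F_n(w)+R(w),\qquad F_n(w)=\frac1n\sum_{i=1}^n f(w,z_i).\tag{2}$$

For smooth, Lipschitz, exp-concave losses, they bound $P(\widehat w)-\min P$ by $O(d\log(n/\delta)/n)$ with probability $1-\delta$. Their only hypothesis on $R$ is convexity. Many penalties in use are not convex, so we ask for the largest class of regularizers for which such a theorem is true.

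A calculation for smooth functions suggests the answer. Exp-concavity gives

$$\nabla^2F\succeq\beta\,\mathrm{Cov}(\nabla f)+\beta\,\nabla F\nabla F^\top .$$

Only the first term is needed to control sampling noise. At an interior optimum $\nabla F=-\nabla R$, so the second term can absorb negative curvature of $R$ as long as $\nabla^2R+\beta\nabla R\nabla R^\top\succeq0$. This is convexity of $e^{\beta R}$. We show that this local calculation identifies the exact global boundary, even for discontinuous $R$.

**Contributions.** We associate a number $\gamma\ge0$, the *barrier*, with each regularizer and domain.

- If $\gamma>0$, no estimator improves on $n^{-1/2}$ (Theorem 1).
- Every empirical minimizer has excess risk $O(\sqrt{\gamma d/n}+d/n)$ (Theorem 2). Thus $\gamma=0$ characterizes fast rates, and no fixed regularizer has a worst-case rate strictly between $1/n$ and $n^{-1/2}$.
- Over all domains, we prove matching upper and lower bounds for each regularizer of oscillation at most $1/\beta$ in fixed dimension (Theorem 3), and for each nonconvex separable penalty in all dimensions (Theorem 4).

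## 2 Comparison with Previous Works

Koren and Levy [7] and Gonen and Shalev-Shwartz [5] proved $O(d/n)$ bounds in expectation for the unregularized risk. Mehta [9] obtained a high-probability bound with a factor $\log n$. Puchkin and Zhivotovskiy [14] removed that factor by chaining, under an additional local-norm assumption. The closest work is [17], which makes a convex regularizer part of the target. None of these papers treats a nonconvex regularizer in the target or gives a necessary condition on $R$.

The principle that competing minimizers cause slow rates is well known. It goes back to Lee, Bartlett and Williamson [8] for the square loss. A gap in their argument is discussed in [12], and [11] proves lower bounds for empirical minimization. Mehta and Williamson [10] and van Erven et al. [15] relate nonuniqueness to failure of stochastic mixability, also called the central condition. Cheng et al. [3] recently showed that integer constraints force slow rates for smooth strongly convex losses.

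Our results differ in three respects. (i) The central condition depends on the loss and the distribution, whereas our criterion involves only $R$, $\mathcal W$ and $\beta$. (ii) The boundary is not convexity: some strictly concave regularizers have fast rates for all admissible losses. (iii) The lower bound covers every regularizer outside the class and every estimator.

We borrow several tools. Functions with $e^{\beta R}$ convex were studied by Avriel [1]. Lemma 4 adapts the fixed-point proof of the Bunt–Motzkin theorem on nearest points [16]. The divergence in (7) is that of Pal and Wong [13]. Splitting the loss into a finite-dimensional part and a nonnegative remainder follows Carmon, Livni and Yehudayoff [2]. The losses in Theorem 4 are Feldman's [4]. He used them against empirical minimization, and a nonconvex penalty makes them hard for all estimators.

## 3 Preliminaries

Let $\|\cdot\|$ be the Euclidean norm, and let $c,C>0$ denote constants, which are universal unless stated otherwise. Write

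$$\mathcal E(w)=P(w)-\min_{\mathcal W}P,\qquad \rho=e^{\beta R},\qquad \ell=\log(1/\delta),\qquad \operatorname{osc}R=\sup R-\inf R .$$

Throughout, $0<\delta\le1/4$. An estimator is a possibly randomized map from the sample to $\mathcal W$, and it may depend on $f$, $R$, $n$ and $\delta$. Derivatives are taken within the affine hull of $\mathcal W$.

**Assumption 1.** (i) $\mathcal W$ is compact and convex with diameter $D>0$. (ii) Each $f(\cdot,z)$ is differentiable, with $\|\nabla f\|\le G$ and $e^{-\beta f(\cdot,z)}$ concave on $\mathcal W$. Each $f(w,\cdot)$ is integrable. (iii) $R$ is real-valued and lower semicontinuous (l.s.c.).

Let $\mathcal A$ be the set of affine functions $a$ with $0<a\le\rho$ on $\mathcal W$. The *contact set* of $a$ is $S_a=\{w\in\mathcal W:a(w)=\rho(w)\}$. The **barrier** is

$$\gamma=\sup\big\{R(w)-\beta^{-1}\log a(w):\ a\in\mathcal A,\ w\in\operatorname{conv}S_a\big\}.\tag{3}$$

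**Remark 1.** We have $\gamma=0$ exactly when all contact sets are convex. This holds if $\rho$ is convex, and in particular if $R$ is convex. Also $\gamma\le\operatorname{osc}R$, because on $\operatorname{conv}S_a$ the value of $a$ is an average of values of $\rho$.

**Example 1.** Let $\lambda>0$. The penalties $\lambda\log(1+\|w\|_1)$ and $\lambda\log(1+\|w\|^2)$ are nonconvex on $\mathbb R^d$. Their functions $\rho$ are convex exactly when $\beta\lambda\ge1$ and $\beta\lambda\ge1/2$, respectively. By Corollary 1 below, *weakening* either penalty past its threshold destroys the fast rate.

**Example 2.** Positivity of $a$ makes the domain matter. Take $\mathcal W=[-1,1]$ and $R(w)=\lambda\mathbf 1[w\ne0]$. If $0<\beta\lambda<\log2$, then $a(w)=1+(e^{\beta\lambda}-1)w$ lies in $\mathcal A$ and has contact set $\{0,1\}$, so $\gamma>0$. If $\beta\lambda\ge\log2$, every $a\in\mathcal A$ satisfies $a(w)=2a(0)-a(-w)<2$. Then $S_a\subseteq\{0\}$ and $\gamma=0$, although $\rho$ is not convex.

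We record three standard facts.

**Lemma 1.** Let $a$ be affine and positive on $\mathcal W$, fix $w_0\in\mathcal W$, and put $\pi(w)=(w-w_0)/a(w)$. Then $\pi$ is a homeomorphism onto a compact convex set $V$ and maps segments onto segments. If $h$ is concave on $V$, then $a\cdot(h\circ\pi)$ is concave on $\mathcal W$. In particular,

$$w\mapsto-\log a(w)+\kappa\|\pi(w)-y\|^2$$

is $1$-exp-concave whenever $\kappa>0$ and $2\kappa\|v-y\|^2\le1$ for all $v\in V$.

*Proof.* The inverse is $v\mapsto w_0+a(w_0)v/(1-\nabla a^\top v)$. For $w_t=(1-t)w+tw'$,

$$\pi(w_t)=\frac{(1-t)a(w)}{a(w_t)}\pi(w)+\frac{t\,a(w')}{a(w_t)}\pi(w').$$

The coefficients sum to one, which proves the claim about segments. Applying $h$ and multiplying by $a(w_t)$ proves concavity. For the last claim take $h(v)=e^{-\kappa\|v-y\|^2}$, whose Hessian is negative semidefinite where $2\kappa\|v-y\|^2\le1$. ∎

The *chord* of a function on a segment is its affine interpolant at the endpoints.

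**Lemma 2.** Suppose an l.s.c. function on a segment strictly exceeds its chord on a closed interval $J$, possibly a point. Then there is a subsegment containing $J$ in whose interior the function strictly exceeds the new chord. The new chord is at most the old one.

*Proof.* The set where the function is at most the old chord is closed. Take its nearest points on the two sides of $J$ as the new endpoints. ∎

**Lemma 3.** Let $Q_1,\dots,Q_N$, $N\ge2$, be distributions such that no $w$ has $\mathcal E(w)<\eta$ under two of them. Suppose that $n\,\mathrm{KL}(Q_i\|Q_j)<\frac14\log\frac{N-1}{\delta}$ for all $i,j$. Then every estimator has excess risk at least $\eta$ with probability greater than $\delta$ under some $Q_i$.

*Proof.* Otherwise there are disjoint events $E_i$ with $Q_i^n(E_i)\ge1-\delta$. Some $i\ne1$ has $Q_1^n(E_i)\le\delta/(N-1)$. Data processing gives the contradiction

$$n\,\mathrm{KL}(Q_i\|Q_1)\ge(1-\delta)\log\tfrac{N-1}{\delta}-\log2\ge\tfrac14\log\tfrac{N-1}{\delta}.\qquad∎$$

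For distributions $Q,Q'$ on $\{-Z,Z\}$ with means $\theta,\theta'$, we will use

$$\mathrm{KL}(Q\|Q')\le\chi^2(Q\|Q')=\frac{(\theta-\theta')^2}{Z^2-\theta'^2}.\tag{4}$$

## 4 Main Result and Analysis

We begin with the lower bound, which holds on any given domain.

**Theorem 1.** Let $\mathcal W$ satisfy Assumption 1(i).

(a) Let $R$ be l.s.c. with $\gamma>0$. There are a loss with outcomes $z\in\{-1,1\}$, infinitely differentiable and satisfying Assumption 1(ii), and a constant $c=c(R,\mathcal W,\beta)>0$ with the following property. For every $n$, $\delta$ and estimator $\widetilde w$, some distribution gives

$$\Pr\Big[\mathcal E(\widetilde w)\ge c\min\big\{1,\sqrt{\ell/n}\big\}\Big]>\delta.\tag{5}$$

(b) Let $f_0$ be continuous on $\mathcal W$ and not $\beta$-exp-concave. Then the same conclusion holds, with $c=c(f_0,\mathcal W,\beta)$, for some $R$ with $e^{\beta R}$ affine and some loss consisting of $f_0$ and two smooth $\beta$-exp-concave functions.

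**Theorem 2.** Under Assumption 1, put

$$\varepsilon_n=\frac{\log^2(e+\beta GD)\,(d+\ell)}{\beta n}.$$

With probability at least $1-\delta$, every empirical minimizer satisfies

$$\mathcal E(\widehat w)\le C\big(\sqrt{\gamma\varepsilon_n}+\varepsilon_n\big).$$

**Corollary 1.** For an l.s.c. regularizer on $\mathcal W$ and a fixed $\delta$, the following are equivalent:

1. $\gamma=0$.
2. For every loss satisfying Assumption 1, empirical minimization has excess risk $O(1/n)$ uniformly over distributions.
3. For every smooth such loss with two outcomes, some estimator has excess risk $o(n^{-1/2})$ uniformly over distributions.

If $R$ is l.s.c. on a convex set $\Omega$, these conditions hold on every compact convex $\mathcal W\subseteq\Omega$ if and only if $e^{\beta R}$ is convex on $\Omega$.

*Proof.* The equivalence follows from Theorems 1(a) and 2. If $\rho$ is convex, then $\gamma=0$ on every domain. Otherwise Lemma 2 gives a segment on which the chord of $\rho$ belongs to $\mathcal A$ and touches $\rho$ only at the endpoints. ∎

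**Remark 2.** For convex $R$, Theorem 2 implies the rate of [17], since $\beta^{-1}\log^2(e+\beta GD)\le C(\beta^{-1}+GD)$. Theorem 1 shows that the pair of hypotheses "$e^{-\beta f}$ concave, $e^{\beta R}$ convex" is maximal: neither class can be enlarged by a single function while keeping the fast rate on all domains.

We next determine the cost of leaving this class. Call a loss on $\mathcal W$ *normalized* if it satisfies Assumption 1(ii), its gradient is $L$-Lipschitz, and $\beta GD\le8$ and $\beta LD^2\le8$. Its minimax risk is the infimum of those $\eta$ for which some estimator has $\mathcal E\le\eta$ with probability at least $1-\delta$ under every distribution. For $R$ on a convex set $\Omega\subseteq\mathbb R^d$ with more than one point, let $\mathfrak M(R)$ be the supremum of this risk over compact convex $\mathcal W\subseteq\Omega$ and normalized losses. Define

$$\tau=\sup_{u,v\in\Omega}\ \min_{\frac13\le t\le\frac23}\Big\{R\big((1-t)u+tv\big)-\beta^{-1}\log\big[(1-t)\rho(u)+t\rho(v)\big]\Big\}.$$

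Then $0\le\tau\le\operatorname{osc}R$. By Lemma 2, $\tau=0$ exactly when $\rho$ is convex.

**Theorem 3.** For every l.s.c. $R$ on $\Omega$ with $\beta\operatorname{osc}R\le1$, and every $n\ge\ell$,

$$c\left(\sqrt{\frac{\tau\ell}{\beta n}}+\frac{\ell}{\beta n}\right)\le\mathfrak M(R)\le Cd^3\left(\sqrt{\frac{\tau\ell}{\beta n}}+\frac{\ell}{\beta n}\right).$$

**Theorem 4.** Let $\psi$ be bounded, l.s.c. and nonconvex on an interval $I$. Let $R(w)=\lambda\sum_{j=1}^d\psi(w_j)$ on $\Omega=I^d$, with $d\ge2$ and $(d+\ell)/n\le\beta\lambda d\le1$. Then, up to factors depending only on $\psi$,

$$\mathfrak M(R)\asymp\sqrt{\frac{\lambda d\,(d+\ell)}{\beta n}}.$$

**Remark 3.** Empirical minimization attains both upper bounds. Since $\gamma\le\lambda d\operatorname{osc}\psi$, Theorem 4 shows that the term $\sqrt{\gamma\varepsilon_n}$ in Theorem 2 is sharp jointly in $\gamma,d,n,\delta$. It covers $\ell_0$, $\ell_q^q$ with $0<q<1$, and SCAD and MCP with fixed shape parameters. For example, $\beta=1$, $\lambda=n^{-1/2}$ and $n\ge d^2$ give the rate $d\,n^{-3/4}$ at constant confidence. As in (1), the penalty is part of the objective being measured.

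Multiplying $f$ and $R$ by $\beta$, **we take $\beta=1$ in all proofs**. We need four more lemmas. The first shows that a tie between minimizers can survive the addition of some curvature.

**Lemma 4.** Let $V$ be compact and convex, and let $\Psi:V\to[0,\infty)$ be l.s.c. with a nonconvex zero set. There are $\kappa>0$ and $y\in\mathbb R^d$ such that $2\kappa(\|v-y\|+1)^2\le1$ on $V$ and $\Psi(v)+\kappa\|v-y\|^2$ has two distinct minimizers on $V$.

*Proof.* Choose zeros $v_0,v_1$ and a point $x=(1-t)v_0+tv_1$ with $\Psi(x)>0$. There are $h,\eta>0$ such that $\Psi\ge h$ within distance $\eta$ of $x$. Let $D_V$ be the diameter of $V$, put $K=D_V^2/\eta$, and choose $\kappa>0$ with

$$2\kappa(K+D_V+1)^2\le\min\{1,h\}.$$

Let $\mathcal B$ be the closed ball of radius $K$ about $x$. Every $y\in\mathcal B$ meets the first requirement.

Suppose that the minimizer $T(y)$ is unique for all $y\in\mathcal B$. By lower semicontinuity, $T$ has a closed graph. It is therefore continuous, since $V$ is compact. Averaging the objective at $v_0,v_1$ with weights $1-t,t$ gives

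$$\Psi(T(y))+\kappa\|T(y)-y\|^2\le\kappa\|y-x\|^2+\kappa t(1-t)\|v_0-v_1\|^2\le\kappa(K^2+D_V^2)<h.\tag{6}$$

Hence $\|T(y)-x\|\ge\eta$. By Brouwer's theorem, the map

$$y\mapsto x-K\,\frac{T(y)-x}{\|T(y)-x\|}$$

has a fixed point in $\mathcal B$. There $\|T(y)-y\|\ge K+\eta$. Since $(K+\eta)^2>K^2+D_V^2$, this contradicts (6). ∎

The other three lemmas serve the upper bounds and use Assumption 1. For a base point $\bar w\in\mathcal W$, define

$$b(w)=1-\nabla F(\bar w)^\top(w-\bar w),\qquad \Delta_{\bar w}(w)=F(w)-F(\bar w)+\log b(w).\tag{7}$$

Concavity of $e^{-f}$ gives

$$e^{f(\bar w,z)-f(w,z)}\le A_w(z):=1-\nabla f(\bar w,z)^\top(w-\bar w).\tag{8}$$

Taking expectations and using Jensen's inequality shows that $b>0$ and $\Delta_{\bar w}\ge0$. Thus $e^{-F}$ lies below all its tangent planes and is concave.

**Lemma 5.** Let $\mathcal K\subseteq\mathcal W$ be nonempty and compact. There are a convex combination $\bar w=\sum_i\alpha_iw_i$ of at most $d+2$ points of $\mathcal K$, an affine function $a$ positive on $\mathcal W$, and $p\in\mathbb R$ such that

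$$a\le\rho\ \text{ on }\mathcal K,\qquad a(w_i)=\rho(w_i),\qquad F+\log a=p+\Delta_{\bar w}\ \text{ on }\mathcal W.$$

In particular, $\Delta_{\bar w}\le P-p$ on $\mathcal K$.

*Proof.* Minimize

$$F\Big(\sum_i\alpha_iw_i\Big)+\log\sum_i\alpha_i\rho(w_i)$$

over all finite convex combinations of points of $\mathcal K$. By Carathéodory's theorem in $\mathbb R^{d+1}$, it suffices to use $d+2$ points. Compactness and lower semicontinuity then give a minimizer. Discard its zero weights, call the minimum $p$, and put $\bar\rho=\sum_i\alpha_i\rho(w_i)$.

Mix in a point $w\in\mathcal K$ with weight $t$ and differentiate at $t=0$. This yields

$$\nabla F(\bar w)^\top(w-\bar w)+\rho(w)/\bar\rho-1\ge0.$$

So $a=\bar\rho\,b$ is at most $\rho$ on $\mathcal K$. Since $\sum_i\alpha_ia(w_i)=a(\bar w)=\bar\rho$, equality holds at every $w_i$. The last identity follows from $p=F(\bar w)+\log\bar\rho$. ∎

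**Lemma 6.** Fix $\bar w\in\mathcal W$ and $r,t>0$, and let $\varepsilon=\log^2(e+GD)(d+t)/n$. With probability at least $1-e^{-t}$,

$$\sup_{w:\,\Delta_{\bar w}(w)\le r}\big|(F_n-F)(w)-(F_n-F)(\bar w)\big|\le C(\sqrt{r\varepsilon}+\varepsilon).$$

The proof is a chaining argument and is given in Appendix A.

**Lemma 7.** Let $K\ge1$ and $g\ge0$. Suppose that for every $r>0$ there is a nonrandom $\bar w$ with $\Delta_{\bar w}\le K(r+g)$ on $\{\mathcal E\le r\}$. Then, with probability at least $1-\delta$, every empirical minimizer has $\mathcal E(\widehat w)\le C(\sqrt{Kg\varepsilon_n}+K\varepsilon_n)$.

*Proof.* Put $r_j=2^jC_0(\sqrt{Kg\varepsilon_n}+K\varepsilon_n)$. For each $j\ge1$, apply Lemma 6 with the base point for $r_j$, radius $K(r_j+g)$ and $t=\ell+j$. The failure probabilities sum to at most $\delta$, and the corresponding $\varepsilon$ is at most $2^j\varepsilon_n$.

Let $w_*$ minimize $P$. If $r_{j-1}<\mathcal E(\widehat w)\le r_j$, then (2) gives

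$$\begin{aligned}\frac{r_j}2&<(F-F_n)(\widehat w)-(F-F_n)(w_*)\\&\le2C\Big(\sqrt{K(r_j+g)2^j\varepsilon_n}+2^j\varepsilon_n\Big)\le2C\big(C_0^{-1/2}+2C_0^{-1}\big)r_j.\end{aligned}$$

This is impossible for a large universal $C_0$. Hence $\mathcal E(\widehat w)\le r_0$. ∎

### 4.1 Proof of Theorem 1

**(a)** Choose $a\in\mathcal A$ with a nonconvex contact set, and put $\Phi=R-\log a\ge0$. Take $\pi$ and $V$ from Lemma 1. Then $\Psi=\Phi\circ\pi^{-1}$ is l.s.c. and has a nonconvex zero set. Lemma 4 provides $\kappa$, $y$ and distinct minimizers $v_-,v_+$ of

$$H(v)=\Psi(v)+\kappa\|v-y\|^2.$$

Let $\xi$ be the unit vector in the direction $v_+-v_-$, and define

$$f(w,z)=-\log a(w)+\kappa\|\pi(w)-y-z\xi\|^2,\qquad z\in\{-1,1\}.\tag{9}$$

This loss is $1$-exp-concave by Lemma 1. It is infinitely differentiable near the compact set $\mathcal W$, so it is Lipschitz and smooth there.

If $\mathrm Ez=\pm\mu$ and $v=\pi(w)$, the objective is

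$$P_\pm(w)=H(v)\mp2\kappa\mu\,\xi^\top(v-y)+\kappa.$$

Compare $w$ with $\pi^{-1}(v_+)$ under the first distribution and with $\pi^{-1}(v_-)$ under the second. Adding the two comparisons gives

$$\mathcal E_+(w)+\mathcal E_-(w)\ge2\kappa\mu\|v_+-v_-\|\qquad\text{for all }w\in\mathcal W.$$

Take $\mu=\frac15\min\{1,\sqrt{\ell/n}\}$. By (4), $n\,\mathrm{KL}\le4n\mu^2/(1-\mu^2)\le\ell/6$. Lemma 3 with $\eta=\kappa\mu\|v_+-v_-\|$ proves (5).

**(b)** The continuous function $h_0=e^{-f_0}$ is not concave. It therefore lies strictly below its concave envelope at some point $x$ in the relative interior of $\mathcal W$. Let $a$ be an affine function supporting the envelope at $x$, so that $a\ge h_0>0$.

The graph of $h_0$ is compact, so $(x,a(x))$ is a convex combination of points $(w_i,h_0(w_i))$ with positive weights. Each $w_i$ must satisfy $a(w_i)=h_0(w_i)$, whereas $a(x)>h_0(x)$. Thus $\Phi=f_0+\log a\ge0$ has a nonconvex zero set.

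Build (9) from this $a$ and this $\Phi$. Add an outcome $0$ with loss $f_0$ and probability $1/2$, and take $R=\log a$. The objectives are now $P_\pm/2$, and the divergences are halved. The same argument applies. ∎

### 4.2 Proof of Theorem 2

We may assume $\gamma<\infty$. Apply Lemma 5 with $\mathcal K=\mathcal W$. Then $a\in\mathcal A$ and $\bar w\in\operatorname{conv}S_a$. By (3),

$$\min P\le F(\bar w)+R(\bar w)\le F(\bar w)+\log a(\bar w)+\gamma=p+\gamma.$$

Therefore $\Delta_{\bar w}\le P-p\le\mathcal E+\gamma$ on $\mathcal W$. Lemma 7 with $K=1$ and $g=\gamma$ gives the result. ∎

### 4.3 Proof of Theorem 3

**Upper bound.** Fix a domain, a normalized loss, a distribution and $r>0$. Apply Lemma 5 to the compact set $\mathcal K=\{\mathcal E\le r\}$. On this set,

$$\Delta_{\bar w}\le q:=\min P+r-p.$$

We bound $q$ by finding a central point of $\operatorname{conv}\{w_i\}$ where $\rho$ is not much larger than $a$.

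Suppose $\rho\le e^{j\tau}a$ at two points. By the definition of $\tau$, some point in the middle third of their segment satisfies $\rho\le e^{(j+1)\tau}a$. Let $k=\lceil\log_2(d+2)\rceil$. Repeat some $w_i$ to obtain $2^k$ points, and merge them in pairs for $k$ rounds. The result is a convex combination

$$x=\sum_i\alpha_i'w_i,\qquad\alpha_i'\ge3^{-k},\qquad\rho(x)\le e^{k\tau}a(x).$$

Hence $\min P\le P(x)\le p+\Delta_{\bar w}(x)+k\tau$, which says

$$q\le\Delta_{\bar w}(x)+r+k\tau.\tag{10}$$

Write $x=3^{-k}\bar w+\sum_i(\alpha_i'-3^{-k}\alpha_i)w_i$ and put $\theta=3^{-k}a(\bar w)/a(x)\le1$. Both $a(\bar w)$ and $a(x)$ are averages of values of $\rho$, so $\theta\ge3^{-k}/e$. The function $ae^{-\Delta_{\bar w}}=e^{p-F}$ is concave. Applying this to the combination above and dividing by $a(x)$ gives

$$e^{-\Delta_{\bar w}(x)}\ge\theta+(1-\theta)e^{-q}\ge e^{-(1-\theta)q}.$$

Together with (10), this yields $q\le(r+k\tau)/\theta\le Cd^2(r+\tau)$. Now apply Lemma 7 with $K=Cd^2$ and $g=\tau$, noting that $\varepsilon_n\le Cd\ell/n$.

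**Lower bound.** Let $\mathcal W=[u,v]$ be a segment, to be chosen below, and let $a$ be the chord of $\rho$ on it. For $w=(1-t)u+tv$, use the coordinate $s=t\rho(v)/a(w)\in[0,1]$ and write $\Psi(s)=R(w)-\log a(w)$. Thus $\Psi(0)=\Psi(1)=0$.

For $0<\kappa\le1/100$ and $Z=1/(2\sqrt\kappa)\ge5$, define

$$f(w,z)=-\log a(w)+\kappa(s-z)^2,\qquad z\in\{-Z,Z\}.$$

This is $1$-exp-concave by Lemma 1, since $2\kappa(1+Z)^2\le0.72$. With primes denoting derivatives in $t$, the bound $\operatorname{osc}R\le1$ gives

$$|a'/a|\le e-1,\qquad s'=\rho(u)\rho(v)/a^2\in[1/e,e],\qquad|s''|\le2e(e-1).$$

Since also $2\kappa|s-z|\le0.12$, we get $|f'|,|f''|\le8$. So the loss is normalized.

When $\mathrm Ez=\theta$, the objective is $\Psi(s)+\kappa(s-\theta)^2$ plus a constant. Put $m=\lceil15\sqrt{\kappa n/\ell}\,\rceil$, and let $s_i$ be a minimizer for $\theta=i/m$, $0\le i\le m$. For $i<m$, consider the means $\theta_-=(i-1)/m$ and $\theta_+=(i+2)/m$. Optimality of $s_i$ and $s_{i+1}$ gives

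$$\mathcal E_-(s)\ge\frac{2\kappa(s-s_i)}m,\qquad\mathcal E_+(s)\ge\frac{2\kappa(s_{i+1}-s)}m.$$

Both means lie in $[-1,2]$, and $Z^2-4\ge1/(5\kappa)$. So (4) gives $n\,\mathrm{KL}\le45\kappa n/m^2\le\ell/5$. By Lemma 3,

$$\mathfrak M(R)\ge\frac\kappa m\max_{i<m}(s_{i+1}-s_i).\tag{11}$$

We use (11) on two segments.

*First segment.* If $\tau>0$, choose a segment with $\Psi\ge\tau/2$ on its middle third. Shrink it by applying Lemma 2 to $\rho$. Then $\Psi\ge0$ everywhere, and $\Psi\ge\tau/2$ on an interval of $t$-length at least $1/3$, hence of $s$-length at least $1/(3e)$.

Take $\kappa=\tau/100$. We have $s_0=0$ and $s_m=1$. No $s_i$ lies in this interval, because the objective at $s=0$ is at most $\kappa<\tau/2$. Some step therefore jumps over it, and (11) gives

$$\mathfrak M(R)\ge\frac{\kappa}{3em}\ge c\min\big\{\tau,\sqrt{\tau\ell/n}\big\}.$$

*Second segment.* Start with any segment in $\Omega$. By lower semicontinuity, the set where $R$ exceeds its supremum on the segment minus $10^{-3}$ is relatively open. It thus contains a subsegment, on which $|\Psi|\le10^{-3}$.

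Take $\kappa=1/100$. Then $\kappa s_0^2\le-\Psi(s_0)\le10^{-3}$, so $s_0<1/3$. Likewise $s_m>2/3$. Some step is at least $1/(3m)$, and (11) gives $\mathfrak M(R)\ge c\ell/n$.

The larger of the two bounds is at least $c(\sqrt{\tau\ell/n}+\ell/n)$. ∎

### 4.4 Proof of Theorem 4

The upper bound follows from Theorem 2, since $\gamma\le\lambda d\operatorname{osc}\psi$ and $(d+\ell)/n\le\lambda d$. We prove the lower bound.

**The domain.** For some $c_0>0$, the function $\psi(t)+c_0t^2$ is still nonconvex. Lemma 2 gives an interval $[t_0-h,t_0+h]$ on which it is at least its chord. Consequently, for $|x|\le1$,

$$\psi(t_0+hx)+\psi(t_0-hx)\ge\psi(t_0+h)+\psi(t_0-h)+2c_0h^2(1-x^2).$$

Let $k=\lfloor d/2\rfloor$. Embed $[-1,1]^k$ in $I^d$ by sending each $x_j$ to the pair $(t_0+hx_j,\,t_0-hx_j)$, with any remaining coordinate equal to $t_0$. This map is a similarity, so it preserves $GD$ and $LD^2$, and we may work in the variable $x$. After subtracting a constant, $R$ vanishes on $\{-1,1\}^k$ and

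$$R(x)\ge\nu\big(1-\|x\|^2/k\big),\qquad\nu=\min\{2c_0h^2,1\}\,\lambda k\le\frac{\lambda d}2\le\frac12.$$

Let $U\subseteq\{-1,1\}^k$ be a maximal set with pairwise inner products at most $k/2$. By Hoeffding's inequality, each element excludes at most a fraction $e^{-k/8}$ of the sign vectors. Thus $N=|U|\ge e^{k/8}$, and in particular $N\ge2$. Take $\mathcal W=\operatorname{conv}U$. For $x\in\mathcal W$,

$$\|x\|^2/k\le m(x):=\max_{u\in U}u^\top x/k\le1.$$

**The loss.** Outcomes are subsets $z\subseteq U$. Define

$$\phi_u(x)=\big(u^\top x/k-\tfrac34\big)_+^2,\qquad f(x,z)=\sum_{u\in z}\phi_u(x).$$

For distinct $u,u'\in U$ and $x\in[-1,1]^k$,

$$(u+u')^\top x\le\|u+u'\|_1=k+u^\top u'\le3k/2.$$

So at most one $\phi_u(x)$ is nonzero. For nonempty $z$ it follows that $e^{-f}=\min_{u\in z}e^{-\phi_u}$. This is concave, because $y\mapsto e^{-y_+^2}$ is concave for $y\le1/4$. Also $G\le1/(2\sqrt k)$, $L\le2/k$ and $D\le2\sqrt k$, so the loss is normalized.

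**The distributions.** Put $\mu=\frac1{20}\sqrt{(d+\ell)/(n\lambda d)}\le\frac1{20}$, and define $Q_u$ as follows. With probability $1-\nu$, let $z=\emptyset$. Otherwise include $u$ with probability $(1-\mu)/2$ and every other element with probability $1/2$, independently.

Under $Q_u$ we have $P(u)=\nu(1-\mu)/32$. If $\phi_u(x)=0$, then

$$P(x)\ge\nu\Big[1-m(x)+\tfrac12\big(m(x)-\tfrac34\big)_+^2\Big]\ge\frac\nu{32},$$

since the bracket decreases in $m(x)\le1$. Hence $\mathcal E(x)<\nu\mu/32$ forces $\phi_u(x)>0$, which can hold for only one $u$.

For $u\ne u'$, the two product distributions differ in two coordinates. Convexity of KL and (4) give

$$n\,\mathrm{KL}(Q_u\|Q_{u'})\le3n\nu\mu^2\le\frac{3(d+\ell)}{800}.$$

On the other hand, $\log\frac{N-1}\delta\ge k/8+\ell/2\ge(d+\ell)/24$. Since $3/800<1/96$, Lemma 3 applies and yields

$$\mathfrak M(R)\ge\frac{\nu\mu}{32}\ge c_\psi\sqrt{\frac{\lambda d\,(d+\ell)}n}.\qquad∎$$

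## 5 Conclusion

The fast rate of [17] extends from convex regularizers to those with $e^{\beta R}$ convex, and no further if it is to hold on all domains. On a single domain, the exact condition is that every positive affine minorant of $e^{\beta R}$ has a convex contact set. When this fails, no estimator beats $n^{-1/2}$. Our quantitative bounds match in the dimension for separable penalties. For a general regularizer, Theorem 3 leaves a factor polynomial in $d$, and we do not know which geometric quantity closes this gap.

## A Proof of Lemma 6

Put $M=e+GD$, $\Lambda=\log M$ and $T=\{w:\Delta_{\bar w}(w)\le r\}$. Applying (8) with the two points in both orders gives $|f(w,z)-f(\bar w,z)|\le\Lambda$. Hence $A_w$ and $b(w)=\mathrm EA_w$ lie in $[1/M,M]$.

**Decomposition.** Define the random variables

$$q_w=\frac{A_w}{b(w)},\qquad Y_w=-\log q_w,\qquad B_w=f(w,z)-f(\bar w,z)+\log A_w,$$

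and

$$X_w=Y_w+B_w=f(w,z)-f(\bar w,z)+\log b(w).$$

The quantity to be bounded is $|\frac1n\sum_iX_w(z_i)-\mathrm EX_w|$.

We have $|X_w|,|Y_w|\le2\Lambda$ and $0\le B_w\le2\Lambda$. Since $\mathrm Ee^{-Y_w}=1$, also $\mathrm EY_w\ge0$. As $\mathrm EX_w=\Delta_{\bar w}(w)$, both $\mathrm EY_w$ and $\mathrm EB_w$ are at most $r$ on $T$.

For every real $y$,

$$y^2\le(2+|y|)(e^{-y}-1+y).$$

For $y\le0$ this follows from Taylor's formula. For $y\ge0$, the difference of the two sides is $(2+y)e^{-y}-2+y$, which vanishes at $0$ and is increasing. Thus, on $T$,

$$\mathrm EY_w^2\le4\Lambda r,\qquad\mathrm EB_w^2\le2\Lambda r,\qquad\mathrm EX_w^2\le12\Lambda r.\tag{12}$$

**Nets.** The variables

$$q_w-1=-\big(\nabla f(\bar w,z)-\nabla F(\bar w)\big)^\top(w-\bar w)/b(w)$$

lie in a subspace of $L_2$ of dimension at most $d$. Since $q_w\in[M^{-2},M^2]$, we have $|q_w-1|\le M^2|Y_w|$. So $\|q_w-1\|_{L_2}\le2M^3\sqrt r$ on $T$. Under the metric

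$$\operatorname{dist}(w,u)=\max\big\{\|q_w-q_u\|_{L_2}/\sqrt r,\ \|w-u\|/D\big\},$$

the set $T$ therefore embeds in a ball of radius $2M^3$ in a normed space of dimension at most $2d$. By volume comparison, for each $j\ge0$ it has an $M^{-2}4^{-j}$-net $\mathcal N_j\subseteq T$ with

$$|\mathcal N_j|\le(5M^54^j)^{2d}.$$

Let $w,u\in T$ with $\operatorname{dist}(w,u)\le M^{-2}4^{-j}$. As functions of $w$, each of $f$, $\log A_w$ and $\log b$ is $MG$-Lipschitz. So $|X_w-X_u|$ and $|B_w-B_u|$ are at most $2\cdot4^{-j}$. Nonnegativity of $B$ gives

$$\mathrm E(B_w-B_u)^2\le2\cdot4^{-j}\,\mathrm E(B_w+B_u)\le4\cdot4^{-j}r.$$

Also $\mathrm E(Y_w-Y_u)^2\le M^4\|q_w-q_u\|_{L_2}^2\le16^{-j}r$. Altogether,

$$|X_w-X_u|\le2\cdot4^{-j},\qquad\mathrm E(X_w-X_u)^2\le10\cdot4^{-j}r.\tag{13}$$

**Chaining.** We use Bernstein's inequality in the following form. If $|X|\le K$ and $\mathrm EX^2\le v$, then with probability at least $1-2e^{-s}$ the mean of $n$ independent copies is within $\sqrt{2vs/n}+2Ks/n$ of $\mathrm EX$.

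For $j\ge1$, assign to each $u\in\mathcal N_j$ a nearest point $u'\in\mathcal N_{j-1}$. Put

$$s_j=t+\log|\mathcal N_j|+j+2\le C(j+1)\Lambda(d+t).$$

Apply Bernstein's inequality with $s=s_0$ to each $X_u$, $u\in\mathcal N_0$, using (12). Apply it with $s=s_j$ to each $X_u-X_{u'}$, $u\in\mathcal N_j$, using (13). The total failure probability is at most $\sum_{j\ge0}2e^{-t-j-2}\le e^{-t}$.

Outside this event, summing along the chain bounds the deviation at every point of $\bigcup_j\mathcal N_j$ by

$$C\left(\sqrt{\frac{\Lambda rs_0}n}+\frac{\Lambda s_0}n\right)+C\sum_{j\ge1}\left(2^{-j}\sqrt{\frac{rs_j}n}+4^{-j}\frac{s_j}n\right)\le C'(\sqrt{r\varepsilon}+\varepsilon).$$

This union is dense in $T$, and $F_n-F$ is continuous, so the bound holds on all of $T$. ∎
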